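# Three Sortlets Are Enough: The Energy Cost of Antisymmetry by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

The sortlet makes a wavefunction antisymmetric by sorting, in $O(N\log N)$ operations, at the price of spurious nodes. It has been proposed to offset these nodes by adding up $O(N)$ sortlets. We determine what the nodes cost in energy and how many terms remove that cost, for arbitrary backbones and with constants independent of $N$. Three sortlets approximate any real fermionic wavefunction in the energy norm, using terms whose combined kinetic energy is at most an absolute constant times that of the target. Three is the smallest such number. On heavy neutral atoms, a single sortlet misses a fixed fraction of the total energy, and so is less accurate than Thomas–Fermi theory. Two sortlets carrying $\Lambda$ times the true kinetic energy have an optimal relative error of order exactly $1/\Lambda$. The same results hold for the real Vandermonde ansatz.

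## 1 Introduction

### 1.1 Overview

Variational Quantum Monte Carlo estimates the ground state of a molecule by minimizing the energy over a family of antisymmetric functions. Antisymmetry usually comes from determinants, which take $O(N^3)$ operations for $N$ electrons. Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud [1] proposed a cheaper device, the *sortlet*. An equivariant network, called the backbone, gives each electron a score. The scores are sorted, and the product of consecutive gaps is multiplied by the sign of the sorting permutation.

A sortlet vanishes whenever two scores tie. As observed in [1], it therefore has too many nodal domains, and so does the Vandermonde ansatz of [2]. The remedy suggested there is a sum of $K=O(N)$ sortlets. With 16 or 32 terms, the reported energies reach chemical accuracy through boron and lose it from carbon onward.

Counting nodal domains does not tell us whether the method can scale. The extra nodes might cost very little energy, or an amount that grows with the system. The number of terms needed to repair them might also grow quickly: multiplying $K$-term expansions for $M$ distant atoms produces $K^M$ terms. Known universality theorems [3–6] do not settle this, since they give no control of the energy of the terms that is uniform in $N$.

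### 1.2 Our Contribution

Write $T(\Phi)=\|\nabla\Phi\|^2$, so that the kinetic energy is $T/2$. Our first result shows that the expansion need not grow at all.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $N\ge3$, every real antisymmetric $\Psi\in H^1(\mathbb R^{3N})$ and every $\varepsilon>0$, there are sortlets $\Phi_1,\Phi_2,\Phi_3$ with smooth, compactly supported backbones such that*

$$\Big\|\Psi-\sum_k\Phi_k\Big\|_{H^1}<\varepsilon,\qquad \sum_kT(\Phi_k)\le C\,T(\Psi),\qquad \Big\|\sum_k|\Phi_k|\Big\|\le\|\Psi\|+\varepsilon .$$

The approximation thus relies neither on terms much steeper than the target nor on cancellation between terms.

To compare with shorter expansions, let $E_Z$ be the ground state energy of the neutral atom with nuclear charge $Z$. By the virial theorem its kinetic energy is $|E_Z|$. With $E(\Phi)$ the variational energy, define

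$$e_K(Z,\Lambda)=\inf\left\{\frac{E(\Phi)-E_Z}{|E_Z|}\;:\;\Phi=\sum_{k=1}^K\Phi_k,\quad\|\Phi\|=1,\quad\frac12\sum_kT(\Phi_k)\le\Lambda|E_Z|\right\}.$$

Here the $\Phi_k\in H^1$ are sortlets with arbitrary continuous backbones, and each may be multiplied by any real continuous symmetric function.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $\Lambda\ge C$:*

1. *One sortlet:* $\displaystyle\liminf_{Z\to\infty}e_1(Z,\infty)\ge c$.
2. *Two sortlets:* $\displaystyle\frac c\Lambda\le\liminf_{Z\to\infty}e_2(Z,\Lambda)\le\sup_{Z\ge3}e_2(Z,\Lambda)\le\frac C\Lambda$.
3. *Three sortlets:* $e_3(Z,\Lambda)=0$ *for every* $Z\ge3$.

A single sortlet therefore makes an error of order at least $Z^{7/3}$, whereas a single Hartree–Fock determinant is accurate to $o(Z^{5/3})$ [7]. No backbone, Jastrow factor or fixed-node diffusion calculation removes this error. On the other hand, the errors reported in [1] are not forced by the number of terms used there.

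These theorems concern what the ansatz can represent. We do not bound the size of a network implementing the backbones, and we do not compute the constants.

### 1.3 Why three?

Informally, each sortlet vanishes on a system of walls, and the walls of $K$ sortlets meet in codimension $K$. At distance $s$ from such an intersection, passing the wavefunction from one term to another takes a gradient of size $1/s$. The resulting kinetic energy is $\int_0 s^{-2}s^{K-1}\,ds$, which is finite exactly when $K\ge3$.

The work lies in making this picture uniform in $N$. For the upper bound we choose the walls by a single random competition involving all electrons at once, an idea borrowed from the construction of "spherical cubes" [8, 9]. For the lower bound we show that any state with nearly the Fermi energy contains a positive density of four-electron clusters whose wavefunction resembles the signed volume of a tetrahedron. Rotating that tetrahedron forces the walls of two sortlets to cross.

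## 2 Variational Quantum Monte Carlo

### 2.1 The Hamiltonian

There are $N\ge3$ electrons with positions $r=(r_1,\dots,r_N)\in\mathbb R^{3N}$ and fixed spins. The group $G=S_{N^\uparrow}\times S_{N^\downarrow}$ acts by $(\pi r)_{\pi(i)}=r_i$. The words symmetric, antisymmetric and equivariant refer to $G$. Wavefunctions are real, and unmarked norms are $L^2$ norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Other dependence is shown by a subscript.

For the neutral atom, $N=Z$ and

$$\hat H=-\frac12\nabla^2-\sum_i\frac Z{|r_i|}+\sum_{i<j}\frac1{|r_i-r_j|}.$$

The Rayleigh quotient $E(\Phi)$ is continuous on $H^1\setminus\{0\}$. The infima defining $E_Z$ and $e_K$ include the choice of $N^\uparrow$ and $N^\downarrow$.

### 2.2 Results from the Literature

Let $I$ be the set of electrons that share their spin with another electron. For $i\in I$, let $d_i(r)$ be the distance from $r_i$ to the nearest other electron of that spin, and put $W=\sum_{i\in I}d_i^{-2}$. The nearest-neighbour inequality of Lieb and Yau [10, Theorem 5], applied to each spin separately, says that every antisymmetric $\Psi\in H^1$ satisfies

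$$\int W\,\Psi^2\le C\,T(\Psi).\tag{LY}$$

Let $\Phi$ be normalized and antisymmetric with one-electron density $\rho$, and put $D(\rho)=\frac12\iint\rho(x)\rho(y)|x-y|^{-1}$. The Lieb–Thirring [11] and Lieb–Oxford [12] inequalities are

$$\int\rho^{5/3}\le C\,T(\Phi),\qquad \int\sum_{i<j}\frac{\Phi^2}{|r_i-r_j|}\ge D(\rho)-C\int\rho^{4/3}.$$

Set $\kappa=\frac35(6\pi^2)^{2/3}$. By scaling, there is $c_{\rm TF}>0$ such that for every $b>0$,

$$\inf_{\rho\ge0,\ \int\rho=Z}\left\{b\,2^{-5/3}\kappa\int\rho^{5/3}-Z\int\frac\rho{|x|}+D(\rho)\right\}=-\frac{c_{\rm TF}}b\,Z^{7/3}.\tag{TF}$$

Lieb and Simon [13] proved that $E_Z=-(c_{\rm TF}+o(1))Z^{7/3}$.

Finally, we use one case of Dold's theorem [14]: there is no continuous $\mathbb Z_3$-equivariant map from a simply connected $\mathbb Z_3$-space to a finite graph on which $\mathbb Z_3$ acts freely.

## 3 The Sortlet Ansatz

### 3.1 Sorted Functions

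A backbone is a continuous equivariant map $\alpha:\mathbb R^{3N}\to\mathbb R^N$. Let $\alpha_{(1)}\le\dots\le\alpha_{(N)}$ be its sorted values and $\pi_\alpha$ the sorting permutation. With $\alpha_{(N+1)}=\alpha_{(1)}$, the sortlet of [1] is

$$\Psi_\alpha=\operatorname{sgn}(\pi_\alpha)\prod_{i=1}^N\big(\alpha_{(i+1)}-\alpha_{(i)}\big).$$

Only one feature of this formula matters for us. A *ranking* on a $G$-invariant open set $O$ is a locally constant map $\sigma:O\to S_N$ with $\sigma(\pi r)=\sigma(r)\pi^{-1}$ for $\pi\in G$. It gives electron $i$ the rank $\sigma(r)(i)$. We call a continuous antisymmetric $\Phi\in H^1$ **sorted** if $\{\Phi\ne0\}$ carries a ranking.

Any $H^1$ sortlet is sorted, since its scores are distinct wherever it is nonzero. So is any $H^1$ Vandermonde product $\prod_{i<j}(\alpha_i-\alpha_j)$. Moreover, a continuous antisymmetric $H^1$ function that vanishes wherever one of these vanishes is sorted. This covers Jastrow factors, envelopes and the trial functions of fixed-node diffusion Monte Carlo.

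We use the same definition for electrons confined to a cube. Freezing some electrons of a smooth sorted function leaves a sorted function of the others, by taking relative ranks.

### 3.2 Sorted Functions Are Limits of Sortlets

**Proposition 1.** *Every sorted function is an $H^1$ limit of smooth sortlets with $C_c^\infty$ backbones. The same holds for Vandermonde products.*

*Proof.* Let $\sigma$ be a ranking on $O=\{\Phi\ne0\}$. Multiply $\Phi$ by a radial cutoff, apply $t\mapsto\operatorname{sgn}(t)(|t|-\varepsilon)_+$, and mollify with a radial kernel. This approximates $\Phi$ in $H^1$ by an antisymmetric $\phi\in C_c^\infty(O)$.

On $\{\phi\neq0\}$, let $\tilde\sigma$ be whichever of $\sigma$ and $(1\,2)\sigma$ has sign opposite to that of $\phi$. This is again a ranking. Choose a smooth even $\vartheta:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $[-1,1]$. Adapting the discontinuous construction in [1], set

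$$\alpha_i=\tilde\sigma(i)\;\vartheta(\phi/\varepsilon)\left(\frac{|\phi|}{N-1}\right)^{1/N},$$

and $\alpha=0$ where $\phi=0$. Then $\alpha$ is equivariant and $C_c^\infty$, and $\Psi_\alpha=\vartheta(\phi/\varepsilon)^N\phi$. This tends to $\phi$ in $H^1$ by dominated convergence, because $\nabla\phi=0$ almost everywhere on $\{\phi=0\}$. For Vandermonde products only the exponent, the constant and the sign convention change. ∎

The fixed Jastrow factor and envelopes of [1] are positive, symmetric and locally Lipschitz. They can be included by dividing them out of a compactly supported sorted function before applying the proposition.

## 4 Three Sortlets

### 4.1 A Random Ranking

Let $\mathcal C$ be the set of configurations in which no two electrons of equal spin coincide. We build a ranking together with a *margin* $\mu$ that falls to zero at its walls.

**Proposition 2.** *There is a random symmetric function $\mu:\mathcal C\to[0,1]$ such that:*

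- *(a) almost surely, $\mu$ is locally Lipschitz and $\{\mu>0\}$ carries a ranking;*
- *(b) for every $r$, the variable $\mu(r)$ is uniform on $[0,1]$;*
- *(c) for almost every $r$, $\ \mathbb E\big[\,|\nabla\mu(r)|^2\,\big|\,\mu(r)\big]\le C\,W(r)$.*

*Proof.* **Templates.** Fix a real $b\in C_c^\infty(\mathbb R^3)$ supported in $|x|\le1/3$, with $\int b^2=1$. For a *template* $y\in(\mathbb R^3)^I$, define

$$f(r,y)=\prod_{i\in I}f_i,\qquad f_i=d_i^{-3/2}\,b\Big(\frac{y_i-r_i}{d_i}\Big),\qquad F(r,y)=\frac1{|G|}\sum_{\pi\in G}f(\pi r,y)^2 .$$

Then $F$ is symmetric in $r$ and is a probability density in $y$. If $f(r,y)\ne0$, then among electrons of its spin, $r_i$ is strictly the closest to $y_i$. Hence at most one term in the sum defining $F$ is nonzero.

On the open set of full measure where nearest neighbours are unique, each $d_i$ is smooth and $|\nabla d_i|=\sqrt2$. There $\int|\nabla_rf_i|^2\,dy_i\le Cd_i^{-2}$. Since $\int f_i^2\,dy_i=1$, we also have $\int f_i\nabla_rf_i\,dy_i=0$. All cross terms in $\int|\nabla_rf|^2\,dy$ therefore vanish, and

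$$\int|\nabla_r\log F|^2\,F\,dy\le\frac4{|G|}\sum_{\pi}\int|(\nabla_r f)(\pi r,y)|^2\,dy\le C\,W(r).\tag1$$

**The competition.** Draw a Poisson process of pairs $(y,t)$ in $(\mathbb R^3)^I\times(0,\infty)$, with Lebesgue intensity. At the configuration $r$, the pair $(y,t)$ bids $F(r,y)/t$. Let $B_1(r)\ge B_2(r)$ be the two highest bids, and put

$$\mu=1-B_2/B_1 .$$

Almost surely the templates drawn are dense, so every $r$ receives at least two positive bids. For $r$ in a compact subset of $\mathcal C$, the function $F$ is bounded and has bounded support in $y$. Only finitely many bids then exceed any given positive level. Locally, $B_1$ and $B_2$ are thus the two largest of finitely many Lipschitz functions, and $\mu$ is locally Lipschitz.

Where $\mu>0$, the winning template $y$ is unique and locally constant. Let $\sigma(r)$ be the unique $\pi\in G$ with $f(\pi r,y)\ne0$. This is a ranking, which proves (a).

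**The margin.** Fix $r$ and put $\tau=t/F(r,y)$ where $F>0$. The pairs $(y,\tau)$ form a Poisson process with intensity $F(r,y)\,dy\,d\tau$. So the times $\tau_1<\tau_2<\cdots$ form a unit-rate process, and their templates $Y_1,Y_2,\dots$ are independent samples from $F(r,\cdot)$, independent of the times. The ratio $\tau_1/\tau_2$ is uniform and $\mu(r)=1-\tau_1/\tau_2$, which proves (b).

Almost surely the three highest bids at $r$ are distinct. If nearest neighbours are unique at $r$, it follows that

$$\nabla\mu=(1-\mu)\big(\nabla_r\log F(r,Y_1)-\nabla_r\log F(r,Y_2)\big).$$

Independence and (1) give (c). ∎

### 4.2 The Upper Bounds

*Proof of Theorem 1 and of the upper bounds in Theorem 2.* The complement of $\mathcal C$ is a finite union of subspaces of codimension three. Antisymmetric functions in $C_c^\infty(\mathcal C)$ are therefore dense among antisymmetric $H^1$ functions, and we take $\Psi$ to be of this kind.

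Let $K\in\{2,3\}$ and $\beta\ge1$, and take independent copies $\mu_1,\dots,\mu_K$ of $\mu$. Set

$$s=\sum_k\mu_k,\qquad g=\min\Big\{1,\Big(1+\frac{\log s}\beta\Big)_+\Big\},\qquad p_k=g\,\frac{\mu_k}s,\qquad\Phi_k=p_k\Psi,$$

with $g=p_k=0$ where $s\le e^{-\beta}$. By (a), each $\Phi_k$ is Lipschitz and sorted. Also $\sum_k\Phi_k=g\Psi$ and $\sum_k|\Phi_k|\le|\Psi|$. Almost everywhere,

$$|\nabla p_k|+\beta|\nabla g|\le C\,\frac{\mathbf 1(s\ge e^{-\beta})}s\sum_l|\nabla\mu_l| .$$

By (b), the law of $s(r)$ does not depend on $r$ and has density at most $s^{K-1}$ on $(0,K)$. Put $J_2=\beta$ and $J_3=1$, so that $\int_{e^{-\beta}}^Ks^{K-3}\,ds\le CJ_K$. Conditioning on the margins and using (c), we obtain

$$\mathbb E|\nabla p_k|^2\le CJ_KW,\qquad\mathbb E|\nabla g|^2\le\frac{CW}\beta,\qquad\mathbb E(1-g)^2\le\frac C{\beta^2}.$$

Fubini's theorem and (LY) now give

$$\mathbb E\sum_kT(\Phi_k)\le CJ_K\,T(\Psi),\qquad\mathbb E\,T\big((1-g)\Psi\big)\le\frac{C\,T(\Psi)}\beta,\qquad\mathbb E\|(1-g)\Psi\|^2\le\frac{C\|\Psi\|^2}{\beta^2}.\tag2$$

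Take $K=3$. By Markov's inequality, some outcome satisfies all three bounds with $4C$ in place of $C$. Choosing $\beta$ large and applying Proposition 1 proves Theorem 1. Part 3 of Theorem 2 follows by applying Theorem 1 to the ground state and normalizing.

Now take $K=2$, and let $q\ge0$ be the quadratic form of $\hat H-E_Z$. Choose a normalized $\Psi$ so close to the ground state that $q(\Psi)\le|E_Z|/\beta$ and $T(\Psi)\le3|E_Z|$. Integration by parts gives

$$q(g\Psi)=\int g^2\,\Psi(\hat H-E_Z)\Psi+\frac12\int|\nabla g|^2\Psi^2 .$$

Since $\mathbb E\,g(r)^2$ is a constant in $[0,1]$, we get $\mathbb E\,q(g\Psi)\le C|E_Z|/\beta$. Once $\beta$ exceeds an absolute constant, (2) and Markov's inequality give an outcome with

$$\|g\Psi\|\ge\tfrac12,\qquad q(g\Psi)\le C|E_Z|/\beta,\qquad\sum_kT(\Phi_k)\le C\beta|E_Z| .$$

Apply Proposition 1, normalize, and take $\beta$ to be a small constant multiple of $\Lambda$. ∎

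**Remark: Why limit the kinetic energy of the terms?** Suppose that $\sum_k\Phi_k$ is the ground state and the coefficient of $\Phi_1$ is changed from $1$ to $1+t$. Then $q$ rises by $t^2q(\Phi_1)$, whose kinetic part is $t^2T(\Phi_1)/2$. So $\Lambda$ acts as a condition number for the expansion. Part 2 of Theorem 2 shows that two sortlets can reach any relative accuracy, but on heavy atoms they do so only as this number diverges.

## 5 Comparison with One and Two Sortlets

### 5.1 The Rotating Tetrahedron

Consider four electrons of equal spin in the cube $B=[0,1]^3$, with centre $o$. Let $V$ be the normalized Slater determinant on $B^4$ of the constant function and the three coordinate functions. It is a multiple of the signed volume of the tetrahedron spanned by the electrons.

Fix a regular tetrahedron with centre $o$ and circumradius $1/8$. Let $U\subset B^4$ be an open neighbourhood of the set of all its rotations about $o$. We choose $U$ so small that on $U$ every electron is within $1/4$ of $o$, and $|V|\ge v_0$ for some $v_0>0$.

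**Proposition 3.** *Let $\phi=\phi_1+\phi_2$, where $\phi_1,\phi_2$ are smooth sorted functions on $B^4$. Suppose that $\phi=aV+f+e$ on $U$, with $a\in\mathbb R$ and $f,e$ smooth. Then*

$$a^2\le C\Big(\|f\|_{C^1(U)}^2+\|e\|_{H^1(U)}^2+\|e\|_{H^1(U)}\|\nabla\phi_1\|\Big).$$

*Proof.* By homogeneity we may assume $a=1$. We may also assume $\|f\|_{C^1(U)}\le v_0/4$, since otherwise there is nothing to prove. Put $u=\phi/V$, $u_k=\phi_k/V$, and $\Omega=\{x\in U:|u|<1/2\}$. On $\Omega$ we have $|e|\ge v_0/4$ and $|\nabla u|\le C(1+|\nabla e|)$. Hence

$$\int_\Omega(1+|\nabla u|^2)\le C\|e\|^2_{H^1(U)}.\tag3$$

**A family of discs.** Identify $\mathbb R^3$ with the imaginary quaternions and $S^3$ with the unit quaternions. Write the vertices of the tetrahedron as $o+v_l$, with $v_4$ on the $\mathbf i$ axis, and define

$$\Theta(q)=(o+qv_lq^{-1})_{l=1}^4,\qquad q\in S^3 .$$

Conjugation by $\zeta=e^{2\pi\mathbf i/3}$ permutes $v_1,v_2,v_3$ cyclically. So $\Theta(q\zeta)=\tau\Theta(q)$ for a three-cycle $\tau$.

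Let $\mathbb D=\{z+t\mathbf j\in S^3:z\in\mathbb C,\ t\ge0\}$, with boundary circle $\Gamma$. The discs $\mathbb D,\mathbb D\zeta,\mathbb D\zeta^2$ meet exactly along $\Gamma$. Their union $Y$ is simply connected, and $\mathbb Z_3$ acts on it by multiplication by $\zeta$.

To relate surface integrals to volume integrals, we perturb $\Theta$. Choose finitely many smooth functions $\lambda_l$ on $S^3$, each with support disjoint from its two translates, so that at every point some $\lambda_l$ equals $1$. Let $\eta_l$ be independent uniform points in a fixed small ball about $0\in\mathbb R^{12}$, and put

$$\Theta_\eta(q)=\Theta(q)+\sum_l\sum_{j=0}^2\lambda_l(q\zeta^{-j})\,\tau^j\eta_l .$$

These maps satisfy $\Theta_\eta(q\zeta)=\tau\Theta_\eta(q)$, take values in $U$, and have uniformly bounded derivatives. For each $q$, the point $\Theta_\eta(q)$ is some $\eta_l$ plus a term independent of $\eta_l$, so it has a uniformly bounded density. Therefore every measurable $\psi\ge0$ satisfies

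$$\mathbb E\int_\Gamma\psi\circ\Theta_\eta+\mathbb E\int_{\mathbb D}\psi\circ\Theta_\eta\le C\int_U\psi.\tag4$$

Fix $\eta$, and regard $u,u_1,u_2$ as functions on $Y$ through $\Theta_\eta$. They are $\mathbb Z_3$-invariant.

**Case 1: $|u|\le1/4$ somewhere on $\Gamma$.** Either $\Gamma$ is mapped entirely into $\Omega$, or $|u|$ rises from $1/4$ to $1/2$ along an arc mapped into $\Omega$. In both situations,

$$\int_\Gamma\big[\mathbf 1_\Omega(1+|\nabla u|^2)\big]\circ\Theta_\eta\ge c.\tag5$$

**Case 2: $|u|>1/4$ on $\Gamma$.** We claim that $(|u_1|,|u_2|)$ takes on $Y$ every value $(s,t)$ with $s,t>0$ and $s+t<1/4$.

Suppose that such a value is omitted. Cover $Y$ by the four compact invariant sets

$$A_{\pm\pm}=\{\pm(|u_1|-s)\ge0,\ \ \pm(|u_2|-t)\ge0\},$$

with the two signs chosen independently. Then $A_{++}\cap A_{--}=\emptyset$ and $A_{+-}\cap A_{-+}=\emptyset$.

Each of the four sets splits into three disjoint compact pieces, permuted cyclically by $\zeta$. On a set with a plus sign, a fixed $\phi_k$ is nonzero, and we split according to which of electrons $1,2,3$ it ranks lowest. The set $A_{--}$ misses $\Gamma$, because $|u|\le s+t$ on it, and we split according to which disc contains the point.

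It follows that $A_{++}\cup A_{--}$ and $A_{+-}\cup A_{-+}$ also split in this way. For each of these six pieces, form the function $(\varepsilon-\operatorname{dist}(\cdot,\text{piece}))_+$, and normalize the six functions to sum to $1$. For small $\varepsilon$, at most one function from each triple is nonzero at any point. They are then the barycentric coordinates of an equivariant map from $Y$ to the graph $K_{3,3}$, on which $\mathbb Z_3$ acts freely. This contradicts Dold's theorem and proves the claim.

By invariance, the whole triangle of values is already attained on $\mathbb D$. On its preimage we have $|u|<1/4$ and $|\nabla u_1|\le C(1+|\nabla\phi_1|)$. The absolute Jacobian there is $|du_1\wedge du_2|=|du_1\wedge du|$. The triangle has area $1/32$, so the area formula gives

$$\int_{\mathbb D}\big[\mathbf 1_\Omega(1+|\nabla\phi_1|)\,|\nabla u|\big]\circ\Theta_\eta\ge c.\tag6$$

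For every $\eta$, either (5) or (6) holds. Averaging with (4) yields

$$c\le\int_\Omega(1+|\nabla u|^2)+\int_\Omega(1+|\nabla\phi_1|)\,|\nabla u| .$$

The proposition follows from (3) and the Cauchy–Schwarz inequality. ∎

### 5.2 The Fermi Gas

For $n$ electrons of equal spin in a cube of side $\ell$, the least value of $T$ on normalized antisymmetric functions is asymptotic to $\kappa n^{5/3}\ell^{-2}$. Sorting raises the constant.

**Proposition 4.** *There is an absolute $c_0\in(0,1)$ such that for every $\theta\in(0,c_0]$ there is $C_\theta$ with the following property. If $Q$ is a cube of side $\ell$ and $\Phi=\Phi_1+\Phi_2$ is a sum of smooth sorted functions of $n$ equal-spin electrons in $Q$, then*

$$T(\Phi)+\theta^2\,T(\Phi_1)\ge\frac{(1+c_0\theta)\,\kappa\,n^{5/3}-C_\theta n}{\ell^2}\,\|\Phi\|^2 .$$

*All integrals are over $Q^n$, and no boundary condition is imposed.*

Taking $\Phi_1=0$ shows that one sortlet has a positive energy error per particle in the ideal Fermi gas. The proof is given in Appendix A.

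### 5.3 Heavy Atoms

*Proof of the lower bounds in Theorem 2.* Fix $\theta\in(0,c_0]$. We show that every normalized sum $\Phi=\Phi_1+\Phi_2$ of sorted functions satisfies

$$\frac{E(\Phi)-E_Z}{|E_Z|}\ge\frac{c_0\theta}2-\theta^2\,\frac{T(\Phi_1)}{2|E_Z|}-o(1),\tag7$$

where the $o(1)$ depends only on $\theta$ and $Z$. Part 1 then follows by taking $\Phi_1=0$ and $\theta=c_0$. For part 2, take $\theta=c_0/(4\Lambda)$, which makes the right side at least $c_0^2/(16\Lambda)-o(1)$.

By Proposition 1 we may assume that the terms are smooth. We may also assume $E(\Phi)\le0$, since otherwise the left side of (7) exceeds $1$. Hölder's inequality and the Lieb–Thirring inequality give

$$\tfrac12T(\Phi)\le Z\int\frac\rho{|x|}\le CZ\,\|\rho\|_{5/3}^{5/6}\|\rho\|_1^{1/6}\le CZ^{7/6}\,T(\Phi)^{1/2}.$$

Hence $\int\rho^{5/3}\le CZ^{7/3}$, and by Cauchy–Schwarz $\int\rho^{4/3}\le CZ^{5/3}$.

Tile $\mathbb R^3$ by cubes of side $\ell=Z^{-1/2}$. For each cube and each spin, specify which electrons of that spin lie in the cube, freeze all the others, and apply Proposition 4. Integrate over the frozen positions and sum. Jensen's inequality lets us replace each occupation number by its mean and then combine the two spins. Finally, average over translations of the tiling. With $g$ the normalized indicator of $[-\ell/2,\ell/2]^3$ and $\bar\rho=\rho*g$, the result is

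$$T(\Phi)+\theta^2T(\Phi_1)\ge(1+c_0\theta)\,2^{-2/3}\kappa\int\bar\rho^{\,5/3}-C_\theta Z^2 .$$

Since $D$ is convex and translation invariant, $D(\rho)\ge D(\bar\rho)$. By the Lieb–Oxford inequality, the repulsion is therefore at least $D(\bar\rho)-CZ^{5/3}$. For the attraction, scaling gives $\big\||x|^{-1}-g*|x|^{-1}\big\|_{5/2}=C\ell^{1/5}$, so

$$Z\left|\int\frac{\rho-\bar\rho}{|x|}\right|\le CZ\cdot Z^{7/5}\ell^{1/5}=CZ^{23/10}.$$

All these errors are $o(Z^{7/3})$. Applying (TF) to $\bar\rho$, together with the Lieb–Simon theorem, gives

$$E(\Phi)+\frac{\theta^2}2T(\Phi_1)\ge\frac{E_Z}{1+c_0\theta}-o(Z^{7/3}),$$

which implies (7). ∎

## 6 Related Work

Sortlets and their excess of nodal domains are due to [1], following the Vandermonde ansatz studied in [2]. The use of triple exchanges to study fermion nodes goes back to Ceperley [15] and Mitas [16], and Case 1 of Proposition 3 is a quantitative form of that argument. Dym, Lawrence and Siegel [17] showed that point clouds cannot be ordered continuously, and introduced weighted families of orderings.

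Ye et al. [3] represent every continuous antisymmetric function in three dimensions with $3N+1$ terms. Fu [4] and Dym, Lu and Mizrachi [5] give related constructions whose size grows with $N$. The closest result in the energy norm is that of Carleo and Rossi [6]. They prove that one complex Vandermonde determinant, multiplied by symmetric functions, is dense in the fermionic $H^1$ space. They use a logarithmic cutoff, as we do in Section 4.2, and leave rates in $N$ open. Their determinant vanishes in codimension two and is not a sorted function, so their theorem is consistent with ours.

Building low-area partitions of high-dimensional space by correlated sampling is due to Kindler, O'Donnell, Rao and Wigderson [8], following Raz [18]; see also Alon and Klartag [9]. The Poisson form of correlated sampling appears in [19]. Proposition 2 adapts these ideas to permutations, with templates scaled to nearest-neighbour distances so that (LY) controls their cost. The passage from cubes to atoms in Section 5.3 follows the approach of Lieb and Simon [13].

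## A Deferred Proofs

### A.1 States Close to the Fermi Sea

Let $Q=[0,L]^3$ with $L$ an integer, and let $h=-\nabla^2$ on $Q$ with Neumann boundary conditions. For $k\in(0,1/2)$, put $P=\mathbf 1(h\le k^2)$ and $P^\perp=1-P$. A normalized antisymmetric $\Phi$ on $Q^n$ has a one-body density matrix $\gamma$, with $0\le\gamma\le1$ and $\operatorname{tr}\gamma=n$. Define

$$X=P^\perp\gamma P^\perp+P(1-\gamma)P,$$

$$\mathcal E=\operatorname{tr}\big(|h-k^2|X\big)=T(\Phi)-k^2n-\operatorname{tr}\big((h-k^2)P\big)\ge0 .$$

Thus $\operatorname{tr}X$ counts particles and holes, and $\mathcal E$ is the energy above the Fermi sea.

**Proposition 5.** *There are absolute constants $k\in(0,1/2)$ and $c_1>0$ with the following property. Consider any sequence of normalized sums $\Phi=\Phi_1+\Phi_2$ of smooth sorted functions on $Q^n$, along which $L\to\infty$, $n\le L^3$, and $\mathcal E\le\delta L^3$ with $0<\delta\to0$. Then*

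$$\liminf\ \delta\,T(\Phi_1)/L^3\ge c_1 .$$

*Proof.* We use parameters $k$, $m$ and $M$, to be fixed in that order at the end.

**Step 1: Four-electron slices.** Tile $Q$ by unit cubes $B$, each identified with $[0,1]^3$. For $y\in Q^{n-4}$, let $\phi$ and $\phi_1$ be the restrictions of $\Phi(\cdot,y)$ and $\Phi_1(\cdot,y)$ to $B^4$. For a functional $\mathcal F$ of these slices, put

$$[\mathcal F]=L^{-3}\sum_B\binom n4\int\mathcal F\,dy .$$

Define $\langle\mathcal F\rangle$ in the same way, but integrate only over those $y$ with at most $m-4$ points in $B$.

Let $t$ be a nonnegative one-body quadratic form on the unit cube, $t_B$ its copy on $B$, and $t^{(4)}$ the sum of its actions on the four variables. When a cube holds at most $m$ electrons, each of them belongs to at most $m^3$ quadruples in it. By antisymmetry it follows that

$$\langle t^{(4)}(\phi)\rangle\le m^3L^{-3}\sum_B\operatorname{tr}(t_B\gamma),\qquad\langle\|\nabla\phi_1\|^2\rangle\le m^3\,T(\Phi_1)/L^3.\tag8$$

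**Step 2: Convergence to the Fermi sea.** For every $\varepsilon>0$,

$$\operatorname{tr}X\le\mathcal E/\varepsilon+\operatorname{tr}\mathbf 1(|h-k^2|\le\varepsilon).$$

Weyl's law therefore gives $\operatorname{tr}X=o(L^3)$.

Write $\mathsf a,\mathsf a^*$ for the annihilation and creation operators. Call $\mathsf a(P^\perp f)$ and $\mathsf a^*(Pf)$ *lowering operators*. They annihilate the Fermi sea, and

$$\|\mathsf a(P^\perp f)\Phi\|^2+\|\mathsf a^*(Pf)\Phi\|^2=(f,Xf).$$

Fix $f_1,\dots,f_4,g_1,\dots,g_4$ of norm at most $1$ on the unit cube, and translate them to $B$. In the product

$$\mathsf a^*(f_1)\cdots\mathsf a^*(f_4)\,\mathsf a(g_4)\cdots\mathsf a(g_1),$$

split each function into its $P$ and $P^\perp$ parts and anticommute the lowering operators to the right. The scalar term is the expectation in the Fermi sea, namely $\det\,(g_i,Pf_j)$. Each of the boundedly many other terms ends in a lowering operator or begins with the adjoint of one. Its expectation in $\Phi$ is thus bounded by $(f,Xf)^{1/2}$ for one of the eight functions $f$. Translates to different cubes are orthogonal, so the average of this error over $B$ is at most $C(\operatorname{tr}X/L^3)^{1/2}$, which tends to $0$.

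If we centre coordinates at $B$ and let $\operatorname{dist}(B,\partial Q)\to\infty$, then $h$ eventually agrees with the free operator $-\nabla^2$ on each function in $C_c^\infty(\mathbb R^3)$. This gives strong resolvent convergence. The free operator has no eigenvalues, so $P$ converges strongly to the projection onto momenta $|p|\le k$. All but a vanishing fraction of the cubes lie at distance at least $\sqrt L$ from $\partial Q$.

Put $D_p(x)=\det(e^{\mathrm ip_i\cdot x_j})_{i,j=1}^4$. By the integral form of the Cauchy–Binet identity, we have shown that

$$[\mathcal F]\longrightarrow\omega(\mathcal F):=\frac1{(4!)^2(2\pi)^{12}}\int_{|p_1|,\dots,|p_4|\le k}\mathcal F(D_p)\,dp.\tag9$$

This holds whenever $\mathcal F(\phi)$ is a fixed Hermitian form in finitely many inner products of $\phi$ with products of one-body functions.

**Step 3: The tetrahedron dominates.** Fix $\chi\in C_c^\infty((0,1)^3)$ with $0\le\chi\le1$ and $\chi=1$ within distance $1/4$ of the centre. For a slice $\phi$, put

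$$a=(V,\phi),\qquad w=\chi^{\otimes4}\,(\phi-aV).$$

Then $\phi=aV+w$ on $U$.

Expand the exponentials in $D_{k\xi}$ into monomials. A nonzero determinant requires four distinct monomials. The least possible total degree is three, attained only by the constant and the three coordinates. Hence, uniformly for $|\xi_i|\le1$,

$$D_{k\xi}=k^3v(\xi)\,V+O(k^4)\quad\text{in }C^8(B^4),$$

where $v$ is a nonzero polynomial. For small $k$ it follows that

$$\omega(|a|^2)\ge ck^{18},\qquad\omega\big(\|w\|_{H^8}^2\big)\le Ck^{20}.$$

Let $A_B$ be the product of the annihilation operators for four orthonormal orbitals forming $V$ in $B$, and let $N_B$ count the electrons in $B$. Then $[a^2]$ is the average over $B$ of $\|A_B\Phi\|^2$, and $[a^2]-\langle a^2\rangle$ is the average of $\|A_B\mathbf 1(N_B>m)\Phi\|^2$. Since $\|A_B\|\le1$ and $n\le L^3$, Markov's inequality bounds this difference by $1/m$. So

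$$\langle a^2\rangle\le1,\qquad\liminf\,\langle a^2\rangle\ge ck^{18}-1/m.\tag{10}$$

View $w$ as a function on the 12-dimensional torus. Let $S_R$ retain the Fourier modes $(\nu_1,\dots,\nu_4)\in(\mathbb Z^3)^4$ with $\max_i|\nu_i|\le R$. For fixed $M$, (9) applies to $\|S_Mw\|_{H^8}^2$ and gives

$$\limsup\,\langle\|S_Mw\|_{H^8}^2\rangle\le Ck^{20},\tag{11}$$

with $C$ independent of $k$, $m$ and $M$.

**Step 4: High frequencies.** We claim that for all $R\ge1$,

$$\langle\|(1-S_R)w\|_{H^1}^2\rangle\le C_m(\delta+R^{-20}).\tag{12}$$

The part $a\chi^{\otimes4}V$ of $w$ contributes at most $CR^{-20}$, because $\chi^{\otimes4}V$ is smooth and $\langle a^2\rangle\le1$. For the other part, charge each mode to its largest frequency $|\nu_i|$. This gives

$$\|(1-S_R)\chi^{\otimes4}\phi\|_{H^1}^2\le C\,t^{(4)}(\phi),\qquad t(f)=\sum_{|\nu|>R}|\nu|^2\,|\widehat{\chi f}(\nu)|^2 .$$

Split $f\in H^1(Q)$ into $f_-=\mathbf 1(h\le1)f$ and $f_+=f-f_-$. The function $f_-$ is a cosine polynomial with frequencies at most $1$, so all its derivatives have $L^2(Q)$ norm at most $\|f\|$. Bound $t_B(f_-)$ by $CR^{-20}\|f_-\|^2_{H^{11}(B)}$ and $t_B(f_+)$ by $C\|f_+\|^2_{H^1(B)}$. Summing over cubes,

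$$\sum_Bt_B(f)\le CR^{-20}\|f\|^2+C\,(f,h\mathbf 1(h>1)f).$$

Since $k<1/2$, we have $\operatorname{tr}\big(h\mathbf 1(h>1)\gamma\big)\le2\mathcal E$. Now (8) gives (12).

From here on take $R=\delta^{-1/20}$, which eventually exceeds $M$. Summing (12) over dyadic shells between $M$ and $R$ gives

$$\langle\|(S_R-S_M)w\|_{H^8}^2\rangle\le C_m(R^{14}\delta+M^{-6})=C_m(\delta^{3/10}+M^{-6}).\tag{13}$$

**Step 5: Conclusion.** Apply Proposition 3 to each slice, with $f=S_Rw$ and $e=(1-S_R)w$. In twelve dimensions $\|f\|_{C^1}\le C\|f\|_{H^8}$, and (12) gives $\langle\|e\|_{H^1}^2\rangle\le C_m\delta$. Average over slices, apply Cauchy–Schwarz to the last term, and use (8), (10), (11) and (13). The result is

$$ck^{18}-\frac1m\le Ck^{20}+C_mM^{-6}+C_m\liminf\big(\delta\,T(\Phi_1)/L^3\big)^{1/2}.$$

Choose $k$ small, then $m$ large, then $M$ large, so that each of $Ck^{20}$, $1/m$ and $C_mM^{-6}$ is at most $ck^{18}/4$. These choices do not depend on the sequence, and the proposition follows. ∎

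### A.2 Proof of Proposition 4

By scaling, we may take $\|\Phi\|=1$ and $\ell=L:=\lceil(6\pi^2n)^{1/3}/k\rceil$, with $k$ from Proposition 5. Put $T_F=\kappa n^{5/3}L^{-2}$. Then $n\le L^3$ and $T_F\le L^3$. Weyl's law gives $\operatorname{tr}\big((h-k^2)P\big)=-k^5L^3/(15\pi^2)+o(L^3)$, and hence

$$\mathcal E=T(\Phi)-T_F+o(L^3)\qquad(n\to\infty),\tag{14}$$

with an error independent of $\Phi$.

It suffices to find $c_0$ such that, for each $\theta\le c_0$,

$$T(\Phi)+\theta^2T(\Phi_1)\ge(1+c_0\theta)\,T_F$$

whenever $n$ is large enough in terms of $\theta$. The finitely many remaining $n$ are covered by choosing $C_\theta$ so that the right side of Proposition 4 is nonpositive for them.

Suppose no such $c_0$ exists. Then for every $j\ge2$ there is $\theta_j\le1/j$ for which

$$T(\Phi)+\theta_j^2T(\Phi_1)<(1+\theta_j/j)\,T_F$$

has solutions with $n$ arbitrarily large. Choose one with $n\ge j$ for which the error in (14) is at most $(\theta_j/j)L^3$. Setting $\delta_j=2\theta_j/j$, we obtain

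$$\mathcal E+\theta_j^2\,T(\Phi_1)\le\delta_jL^3 .$$

Both terms on the left are nonnegative. So this sequence satisfies the hypotheses of Proposition 5, while

$$\delta_j\,T(\Phi_1)/L^3\le\delta_j^2/\theta_j^2=4/j^2\longrightarrow0 .$$

This contradicts Proposition 5. ∎
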